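# Minimax Loss Bounds for Self-Bounded Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim & Walder (2018) give a self-bounded online algorithm for prediction suffix trees with approximate matching. Its loss bound is quadratic in the norm $B$ of the competing tree, and multiplies the squared hinge loss $L$ of that tree by more than $3/2$. We present a self-bounded algorithm whose loss is at most
$$L+O(W^2+W\sqrt L)+\big(B^2(1+L)\big)^{o(1)},$$
where $W$ is the norm of the competing weight vector. We determine the last term up to a constant factor and prove a matching lower bound for all learners, jointly in $W$, $B$ and $L$. The algorithm is deterministic, takes polynomial time, and knows none of these quantities. Its depth is logarithmic in its own loss. For the classical suffix tree with geometric weights, the optimal dependence on the tree is $B+(B^2L)^{1/3}$.

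## 1. Introduction

A prediction suffix tree (PST) forecasts the next symbol of a sequence by adding up scores attached to the suffixes of the past. A self-bounded learner decides for itself how deep this tree should be, and still competes with trees of every depth (Dekel et al., 2005). Kim & Walder (2018) extend the guarantee to approximate matching (aPST), where strings close to the current suffix also contribute.

These guarantees charge the learner the squared norm of the competing tree, which can be far more than the tree costs to learn. Consider a rule that determines the next bit from the last $d$ bits. It has $2^d$ entries, so $2^d$ mistakes suffice to learn it. Stored at depth $d$ under the Poisson weights of aPST, it has squared norm about $d!\,(2/\lambda)^d$. Tabulating contexts does not settle the matter, however. The competitor may have unbounded depth, its scores interact with a linear function of side information, and the sequence may be noisy and arbitrarily long.

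In this paper, we find the best possible bound up to a constant factor in the regret. Our main result, Theorem 3, improves the self-bounded theorem of Kim & Walder in four respects:

- The quadratic dependence on the norm of the tree becomes subpolynomial.
- The coefficient of the competitor's loss becomes one.
- All rounds are counted, including those with loss at most $1/2$.
- The depth of the learner has an explicit bound.

The result concerns a new algorithm. That algorithm stores past examples and does more work per round than theirs, and we have not optimised its constants.

Section 2 recalls the model. Section 3 analyses a learner of fixed depth, and Section 4 makes it self-bounded. Section 5 proves the lower bound, and Section 6 treats geometric weights. Related work is discussed in Section 7.

## 2. Background

On round $t$ the learner sees $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le1$ and outputs a real number $p_t$. It then sees $y_t\in\{-1,+1\}$ and suffers $\ell_t=(1-y_tp_t)_+$. We write $M_t=\sum_{s\le t}\ell_s^2$, which also bounds the number of mistakes. Let $\mathbf y_i^j=y_i\cdots y_j$, and let $\mathrm{clip}_K$ be the projection onto $[-K,K]$. We often use
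$$(1-yz)_+\ge|y-\mathrm{clip}_1(z)|,\quad\text{with equality if }|z|\le1.\tag{1}$$

Fix $\lambda>0$, $\xi\in(0,1)$ and an integer $\epsilon\ge0$. Put
$$q_i=\lambda^i/i!,\qquad \rho=\sqrt{1-\xi},\qquad \omega(i,k)=\rho^k(e^{-\lambda}q_i)^{1/2}.$$
An aPST hypothesis consists of a vector $\mathbf w^\star$ and a square-summable score function $g^\star$ on binary strings, taken to be zero outside its tree. With $d_H$ the Hamming distance, it predicts
$$h^\star_t=\mathbf w^\star\!\cdot\mathbf x_t+\sum_{i=1}^{t-1}f_i^\star(\mathbf y_{t-i}^{t-1}),\qquad f_i^\star(u)=\sum_{\substack{|s|=i\\ d_H(s,u)\le\epsilon}}\omega\big(i,d_H(s,u)\big)\,g^\star(s).\tag{2}$$
Let $\ell_t^\star=(1-y_th_t^\star)_+$ and $L^\star=\sum_{t\le T}(\ell_t^\star)^2$. The *regret* is $M_T-L^\star$. We call $h^\star$ a *$(W,B,L)$-hypothesis* if $\|\mathbf w^\star\|\le W$, $\|g^\star\|\le B$ and $L^\star\le L$.

Theorem 4 of Kim & Walder states that their self-bounded algorithm satisfies
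$$\sum_{t:\ell_t>1/2}\ell_t^2\le(3+\gamma)\Big(\tfrac{1+\sqrt5}{2}\|g^\star\|+\|\mathbf w^\star\|+\sqrt{L^\star/2}\Big)^2,\tag{3}$$
where $\gamma>0$ depends on $\lambda,\epsilon,\xi$.

Below, $C$ and $c$ are positive constants that may change between occurrences. They depend only on $\lambda$ and $\epsilon$, and in lower bounds also on $\xi$.

## 3. PST with Averaged Scores

A gradient method pays for the square of each score. Bayesian averaging can pay only for its logarithm, but it pays at every node. We therefore average over the few nodes near the root. We minimise over the many deep nodes and over the weight vector.

Fix depths $1\le d<H$, a number $a\ge1$, scales $\sigma_1,\dots,\sigma_d>0$ and a starting round $t_0>H$. A *labelling* $\phi$ assigns a real number to each nonempty string of length at most $H$, and we set $\phi(\varnothing)=0$. Let $u^-$ be $u$ without its oldest symbol, and define
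$$\partial\phi(u)=\phi(u)-\phi(u^-),\qquad\|\partial\phi\|_i^2=\sum_{|u|=i}\partial\phi(u)^2.$$
Thus $\phi(u)$ is the total score along the path to $u$. With $u_t=\mathbf y_{t-H}^{t-1}$, put
$$E_t(\mathbf w,\phi)=\sum_uc_{|u|}\,\partial\phi(u)^2+\sum_{s=t_0}^t\big(1-y_s(\mathbf w\cdot\mathbf x_s+\phi(u_s))\big)_+^2,$$
where $c_i=4/\sigma_i^2$ for $i\le d$ and $c_i=2a(i-d)^2$ for $i>d$.

Let $\alpha$ denote a labelling of depths $1,\dots,d$ only. Let $G_t(\mathbf w,\alpha)$ be the minimum of $E_t(\mathbf w,\cdot)$ over the extensions of $\alpha$, and let $\phi_t[\mathbf w,\alpha]$ be the unique minimiser. Define
$$Z_t(\mathbf w)=\int e^{-G_t(\mathbf w,\alpha)/8}\,d\alpha,\qquad \mu_{t,\mathbf w}=\frac{e^{-G_t(\mathbf w,\cdot)/8}}{Z_t(\mathbf w)},\qquad F_t(\mathbf w)=-8\ln\frac{Z_t(\mathbf w)}{Z_{t_0-1}(\mathbf w)}.$$
The *prior* $\mu_{t_0-1,\mathbf w}$ does not depend on $\mathbf w$. Under it the increments $\partial\alpha(u)$ are independent $\mathcal N(0,\sigma_{|u|}^2)$ variables. Finally, let
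$$p_t(\mathbf w)=\mathbb E_{\alpha\sim\mu_{t-1,\mathbf w}}\ \mathrm{clip}_1\big(\mathbf w\cdot\mathbf x_t+\phi_{t-1}[\mathbf w,\alpha](u_t)\big).$$

**Algorithm 1** Fixed-depth learner. For $t=t_0,t_0+1,\dots$:

1. Set $\mathbf w_t=\arg\min_{\mathbf w}\{a\|\mathbf w\|^2+F_{t-1}(\mathbf w)\}$.
2. Predict $p_t(\mathbf w_t)$ and receive $y_t$.

**Theorem 1** (Fixed depth). *For every vector $\mathbf v$, labelling $\psi$ and $0<\delta\le\min_i\sigma_i$, Algorithm 1 satisfies*
$$\sum_{t=t_0}^T\ell_t^2\le\Big(1+\frac5a\Big)\Big(\sum_{t=t_0}^T\big(1-y_t(\mathbf v\cdot\mathbf x_t+\psi(u_t))\big)_+^2+aS_1+S_2\Big),$$
*where*
$$S_1=\|\mathbf v\|^2+4\sum_{i=d+1}^H(i-d)^2\|\partial\psi\|_i^2+2^{d+5}\delta^2,\qquad S_2=\sum_{i=1}^d\Big(\frac{4\|\partial\psi\|_i^2}{\sigma_i^2}+2^{i+3}\ln\frac{3\cdot2^{d-i}\sigma_i}{\delta}\Big).$$

*Proof.* Define $\Phi_t=\min_{\mathbf w}\{a\|\mathbf w\|^2+F_t(\mathbf w)\}$, so that $\Phi_{t_0-1}=0$. We bound the increments of $\Phi$ from below and its final value from above.

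Fix $\mathbf w$ and $\alpha$. Write $\hat\phi=\phi_{t-1}[\mathbf w,\alpha]$ and $z=\mathbf w\cdot\mathbf x_t+\hat\phi(u_t)$. For any extension $\phi$ of $\alpha$, strong convexity gives
$$E_{t-1}(\mathbf w,\phi)-G_{t-1}(\mathbf w,\alpha)\ge\sum_{|u|>d}c_{|u|}\big(\partial\phi(u)-\partial\hat\phi(u)\big)^2\ge a\big(\phi(u_t)-\hat\phi(u_t)\big)^2.$$
The last step is Cauchy–Schwarz along the path to $u_t$, using $\sum_{i>d}1/c_i\le1/a$. Let $\eta=a/(a+1)$. For $\ell\ge0$ we have $\min_{\Delta\ge0}\{a\Delta^2+(\ell-\Delta)_+^2\}=\eta\ell^2$. Hence, by (1),
$$G_t(\mathbf w,\alpha)-G_{t-1}(\mathbf w,\alpha)\ge\eta\,\big(y_t-\mathrm{clip}_1(z)\big)^2.$$
The function $p\mapsto e^{-\eta(y_t-p)^2/8}$ is concave on $[-1,1]$. Jensen's inequality under $\mu_{t-1,\mathbf w}$ therefore yields
$$F_t(\mathbf w)-F_{t-1}(\mathbf w)\ge\eta\,(y_t-p_t(\mathbf w))^2.\tag{4}$$

The function $E_{t-1}$ is jointly convex, and so is its partial minimum $G_{t-1}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F_{t-1}$ is convex. Put $\Delta=\|\mathbf w-\mathbf w_t\|$. By (4) and Lemma 2 below,
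$$a\|\mathbf w\|^2+F_t(\mathbf w)\ge\Phi_{t-1}+a\Delta^2+\eta(\ell_t-2\Delta)_+^2\ge\Phi_{t-1}+\frac{\ell_t^2}{4/a+1/\eta}.$$
The second inequality is Cauchy–Schwarz applied to $\ell_t\le2\Delta+(\ell_t-2\Delta)_+$. The denominator equals $1+5/a$. Minimising over $\mathbf w$ and summing gives $\sum_t\ell_t^2\le(1+5/a)\Phi_T$.

For the upper bound, consider the event that $|\partial\alpha(u)-\partial\psi(u)|\le2^{|u|-d}\delta$ whenever $1\le|u|\le d$. A $\mathcal N(0,\sigma^2)$ variable lies within $\delta'\le\sigma$ of a point $m$ with probability at least $e^{-m^2/(2\sigma^2)}\delta'/(3\sigma)$. So the event has prior probability at least $e^{-S_2/8}$.

On this event $|\alpha-\psi|\le2\delta$ at depth $d$. Extend $\alpha$ by the values of $\psi$ at all greater depths. The extension has the same losses as $\psi$, and its penalty at depths greater than $d$ is at most
$$4a\sum_{i>d}(i-d)^2\|\partial\psi\|_i^2+4a\cdot2^{d+1}(2\delta)^2.$$
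Restricting the integral $Z_T(\mathbf v)$ to the event and using $\Phi_T\le a\|\mathbf v\|^2+F_T(\mathbf v)$ proves the theorem. □

The proof used the following stability property. A small change of $\mathbf w$ can alter the posterior greatly when there are many examples, but the prediction moves only a little.

**Lemma 2.** *For all $t,\mathbf w,\mathbf w'$, we have $|p_t(\mathbf w)-p_t(\mathbf w')|\le2\|\mathbf w-\mathbf w'\|$.*

Appendix A derives the lemma from a correlation inequality.

## 4. Self-Bounded Learning with Optimal Regret

For $B\ge1$ and $L\ge0$, define the *critical depth* $D=D(B,L)$ as the least integer $D\ge\max\{2,\lambda\}$ such that
$$B^2(2^D+L)\,q_D\le4^D.\tag{5}$$
The rate that we attain is
$$R(W,B,L)=W^2+W\sqrt L+2^D\ln\big(2+\min\{D,\ W+2^{-D}L\}\big).$$
Let $X=B^2(1+L)$. Stirling's formula gives $D=(1+o(1))\ln X/\ln\ln X$ as $X\to\infty$. The last term of $R$ is therefore
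$$X^{(\ln2+o(1))/\ln\ln X}.\tag{6}$$

Since $W$, $B$ and $L$ are unknown, we keep a family of copies of Algorithm 1. A copy is indexed by integers $e=(D,j,k)$ with $D\ge\max\{2,\lambda\}$, $j,k\ge0$ and $4^{-j}\ge2^{-D-2}q_D$. For such an index put
$$N=2^D,\quad\delta=2^{-j},\quad\Lambda=N/\delta^2,\quad V=2^k/\sqrt\Lambda,\quad U=V+\delta\sqrt N,$$
$$K=2V+1,\qquad\beta_i=2\delta(i+1)^\epsilon\sqrt{Nq_i/q_D}.$$
The copy has parameters
$$d=D+2\epsilon,\qquad a=1+\sqrt\Lambda/U,\qquad\sigma_i=\max\big\{\delta,\min\{K,2^{-i/2}\beta_i\}\big\}.$$
Its depth $H$ is the least integer greater than $d$ such that
$$(i+1)^{\epsilon+2}\sqrt{q_i}\le2^{-D-3}q_D\quad\text{for all }i>H.\tag{7}$$
The copy is created only when the learner's loss has reached $\tau_e=4H+N+2^k$.

**Algorithm 2** Self-bounded learner. Start with weights $\nu_e=2^{-D-j-k-1}$ and no active copy. For $t=1,2,\dots$:

1. Activate, with $t_0=t$, each inactive copy with $\tau_e\le M_{t-1}$.
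2. Predict the $\nu$-weighted mean of the active copies' predictions, or $0$ if there is none.
3. Receive $y_t$. Multiply each active weight $\nu_e$ by $\exp((\ell_t^2-\ell_{e,t}^2)/8)$, where $\ell_{e,t}$ is the loss of copy $e$.

As $\ell_t^2\le4$, every copy starts at a round $t_0>H$, as required.

**Theorem 3** (Self-bounded learner). *Let $W\ge0$, $B\ge1$ and $L\ge0$. On every sequence, and for every $(W,B,L)$-hypothesis, Algorithm 2 satisfies*
$$\sum_{t=1}^T\ell_t^2\le L^\star+C\,R(W,B,L).$$
*On round $t$, every tree in use has depth at most $(2+o(1))\log_2M_{t-1}$, where $o(1)$ refers to $M_{t-1}\to\infty$.*

The full proof is in Appendix B, and its outline is as follows. We rewrite the competitor as a labelling. We enlarge it by the factor $1+\delta^2$, and the extra margin absorbs the error of truncating at depth $H$. This keeps the horizon out of the bound. We then clip the labelling at the largest value that the side information could make useful. Theorem 1 applies to the result, and the loss incurred before the right copy is activated is itself $O(R)$.

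The rewriting rests on the following lemma, also proved in Appendix B.

**Lemma 4.** *The functions in (2) satisfy $\sum_{|u|=i}f_i^\star(u)^2\le(i+1)^{2\epsilon}q_i\|g^\star\|^2$.*

For comparison with (3), note that (6) is at most $C_\theta B^{\theta/2}\sqrt{1+L}$ for every $\theta\in(0,1)$. The inequality of arithmetic and geometric means gives the next statement.

**Corollary 3.1.** *For every $\theta\in(0,1)$ and every hypothesis, Algorithm 2 satisfies*
$$M_T\le(1+\theta)L^\star+C\|\mathbf w^\star\|^2/\theta+C_\theta(1+\|g^\star\|)^\theta.$$

The algorithm can also be run efficiently. We count real arithmetic, elementary functions and the Gaussian distribution function at unit cost.

**Proposition 5.** *Theorem 3 holds for a deterministic implementation that uses $(nt)^{O(1)}$ operations on round $t$.*

The proof is in Appendix C.

## 5. A Matching Lower Bound

We now show that none of the terms of $R$ can be reduced, including the logarithm.

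**Theorem 6** (Lower bound). *Let $W\ge0$, $B\ge1$, $L\ge\epsilon+2$ and $n\ge(W+\sqrt L)^2$. For every learner, possibly randomised and knowing $W,B,L$, there are a finite sequence and a $(W,B,L)$-hypothesis such that*
$$\mathbb E\,M_T\ge L^\star+c\,R(W,B,L).$$

*Proof.* By (1) and convexity, replacing each prediction by the expectation of its clipped value does not increase the expected loss on any fixed sequence. So assume that the learner is deterministic and predicts in $[-1,1]$. Call $y_t$ *adverse* if $y_tp_t\le0$. An adverse label always exists and costs the learner at least one. It suffices to force the parts of $R$ separately.

*The weight vector.* Take $T=\lfloor(W+\sqrt L)^2\rfloor\ge W^2$ orthonormal inputs with adverse labels. Let $g^\star=0$ and $\mathbf w^\star=WT^{-1/2}\sum_ty_t\mathbf x_t$. Then $L^\star=(\sqrt T-W)^2\le L$, and the regret is at least
$$2W\sqrt T-W^2\ge W\sqrt T\ge W(W+\sqrt L)/\sqrt2.$$

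*The tree, for bounded $D$.* Here constant regret suffices. Take two rounds with zero inputs and adverse labels, and let $g^\star(y_1)=y_2$ be the only nonzero score. Then $M_2\ge2$, whereas $L^\star=1+(1-\omega(1,0))^2<2$.

*The tree, for large $D$.* Put $d=D-\epsilon-4$, $N=2^d$ and $r=L/N$. Since (5) fails at $D-1$,
$$B^2q_d\ge(d/\lambda)^{\epsilon+3}B^2q_{D-1}\ge(d/\lambda)^{\epsilon+3}\frac{N}{1+r}.$$
By Lemma 7 below, every table $Q$ with $\|Q\|_\infty\le d/\sqrt{1+r}$ then has $\|g_Q\|^2\le CB^2/d\le B^2/4$. Also, (5) gives $L\le4^D/q_D\le2^N$. So Lemma 8 below applies with $A=d$.

If $r>d$, part (c) gives regret $(N/4)\ln d$. If $r\le d$, then $A/\sqrt{1+r}\ge\sqrt{d/2}$. In that case part (a) gives $N/4$, part (b) gives $cN\ln\min\{W,d\}$ when $W\ge3$, and part (c) gives $(N/4)\ln r$ when $r\ge r_0$. In every case we can force
$$cN\ln(2+\min\{d,W+r\}),$$
which is at least a constant multiple of the last term of $R$. □

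The first lemma used above shows that approximate matching on $\epsilon+1$ consecutive levels can imitate exact matching. A *table* is a function $Q:\{-1,+1\}^d\to\mathbb R$. The *context* of round $t$ is $\mathbf y_{t-d}^{t-1}$.

**Lemma 7.** *For each table $Q$ there is a score function $g_Q$, supported on lengths $d,\dots,d+\epsilon$, with*
$$\|Q\|_2^2\le\|g_Q\|^2\le Cd^\epsilon\|Q\|_2^2/q_d.$$
*Its contribution to (2) is $0$ for $t\le d$ and is $Q(\mathbf y_{t-d}^{t-1})$ for $t>d+\epsilon$. On the rounds in between, the contribution has magnitude at most $Cd^\epsilon\|Q\|_\infty$, and it vanishes if $Q$ vanishes within distance $\epsilon$ of the context.*

The second lemma supplies the hard sequences. The difficulty is that an adversary cannot choose contexts freely, because they are made of its own earlier labels.

**Lemma 8.** *There are constants $d_0,r_0$ with the following property. Let $d\ge d_0$, $N=2^d$, $\epsilon+2\le L\le2^N$ and $r=L/N$. Suppose that $\|g_Q\|\le B/2$ whenever $\|Q\|_\infty\le A/\sqrt{1+r}$. Then, against any deterministic learner predicting in $[-1,1]$, some sequence and $(W,B,L)$-hypothesis give regret at least*

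*(a) $N/4$, if $A\ge2\sqrt{1+r}$;*

*(b) $(N/2)\lfloor\log_2\min\{W-1,A/\sqrt{1+r}\}\rfloor$, if $A\ge2\sqrt{1+r}$ and $W\ge3$;*

*(c) $(N/4)\ln\min\{r,A\}$, if $\min\{r,A\}\ge r_0$.*

The lemmas are proved in Appendices D and E. Parts (a) and (c) use no side information, and part (b) uses one coordinate. The assumption on $n$ in Theorem 6 is thus needed only for the terms $W^2+W\sqrt L$.

## 6. Geometric Weights

The model of Dekel et al. (2005) is (2) with $\epsilon=0$ and $\omega(i,0)=2^{-i/2}$. Their loss bound is also quadratic in $\|g^\star\|$. The same algorithm makes this dependence linear, which is optimal.

**Theorem 9** (Classical PST). *For geometric weights, Theorems 3 and 6 hold with*
$$R=W^2+W\sqrt L+B+(B^2L)^{1/3}$$
*and with depth at most $(4+o(1))\log_2M_{t-1}$.*

*Proof.* Set $q_i=2^{-i}$ throughout and drop the requirement $D\ge\lambda$. Condition (5) becomes $B^2(2^D+L)\le8^D$, so $2^D=\Theta(B+(B^2L)^{1/3})$.

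For the upper bound, Lemma 4 is immediate. Otherwise Appendix B uses the form of $q_i$ only in the estimates (10)–(12). Now $H=(4+o(1))D$ and $j\le D+1$, which replaces (10). Estimate (11) holds because $d=D$ and $\beta_i^2=4\delta^2N2^{d-i}$. Finally, $\sigma_i/\delta\le2^{D-i+1}$ replaces (12) and gives $S_2\le CN$. The regret is therefore $O(W^2+W\sqrt L+2^D)$.

For the lower bound, only the case of large $D$ changes. Lemma 7 holds with $g_Q=2^{d/2}Q$, and the proof of Lemma 8 then applies unchanged. Take $d=D-k_0$, where the constant $k_0$ is such that $A=2^{k_0-2}\ge\max\{r_0,2\sqrt{1+r_0}\}$. With $N=2^d$ and $r=L/N$, failure of (5) at $D-1$ gives $B^2\ge4A^2N^2/(1+r)$. This is the norm hypothesis of Lemma 8, and $L\le8^D\le2^N$. Part (a) when $r\le r_0$, and part (c) otherwise, gives regret at least $c2^D$. □

## 7. Related Work

The margin-based PST and self-bounded growth are due to Dekel et al. (2005). Dekel et al. (2009) develop them into the Shallow Perceptron, and Karampatziakis & Kozen (2009) give a multiplicative variant of logarithmic depth. Kim & Walder (2018) introduce the model studied here, and (3) is the best earlier bound that we know for it. Eban et al. (2012) study norm-bounded context trees as learned experts, with a complexity bound quadratic in the norm.

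Several of our tools come from general online learning. Averaging under the square loss goes back to Vovk (1990) and Kivinen & Warmuth (1999), and Algorithm 2 uses the specialist update of Freund et al. (1997). Kakade & Ng (2004) analyse Gaussian mixtures, and Foster et al. (2018) show that improper averaging can make the dependence on a norm logarithmic. It is also known that fast spectral decay lowers regret in kernel learning with curved losses (Calandriello et al., 2017). The regret bounds in these last three works grow with the horizon in the worst case. Using exponential weights at coarse scales and a first-order method at fine scales is the chaining idea of Gaillard & Gerchinovitz (2015); see also Rakhlin & Sridharan (2014). Regret of order $W^2+W\sqrt L$ for linear prediction is classical (Cesa-Bianchi et al., 1996). Lemma 2 is what lets us join the two kinds of learner at a cost independent of the dimension and the horizon.

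Lemma 8(c) adapts to the square loss the use of Markov types and Eulerian circuits in universal coding (Jacquet & Szpankowski, 2004). For logarithmic loss, Wu et al. (2018) study unbounded-memory sources under a continuity condition, and Aggarwal (2026) determines the regret of an infinite-memory logistic model with random inputs. Kosoy (2026) bounds mistakes by measures of repetitiveness. The comparison classes in these three works differ from (2).

## 8. Conclusion

We have determined, up to constant factors, the minimax regret against norm-bounded binary prediction suffix trees, and attained it with a self-bounded algorithm. The cost of the tree is subpolynomial in its norm under Poisson weights and linear under geometric weights. A fixed matching radius affects only the constants. It remains open to obtain these bounds with perceptron-like cost per round, and to find the sharp dependence on $\epsilon$ and on the size of the alphabet.

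# Appendix

## A. Proof of Lemma 2

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. We use the following theorem of Preston (1974). If probability densities $\mu,\mu'$ on $\mathbb R^m$ satisfy
$$\mu(\alpha\vee\alpha')\,\mu'(\alpha\wedge\alpha')\ge\mu(\alpha)\,\mu'(\alpha')\quad\text{for all }\alpha,\alpha',$$
then $\mathbb E_\mu f\ge\mathbb E_{\mu'}f$ for every bounded measurable increasing $f$.

*Proof.* Drop the subscript $t-1$ and take any $\Delta\ge\|\mathbf w-\mathbf w'\|$. A scalar added to a labelling is added at every nonempty string. Define $J(\phi)=E(\mathbf w,\phi-\Delta)$ and $J'(\phi)=E(\mathbf w',\phi)$. We claim that
$$J(\phi\vee\phi')+J'(\phi\wedge\phi')\le J(\phi)+J'(\phi').\tag{8}$$
Every convex $\chi:\mathbb R\to\mathbb R$ satisfies
$$\chi\big((z\vee z')-(b\vee b')\big)+\chi\big((z\wedge z')-(b\wedge b')\big)\le\chi(z-b)+\chi(z'-b'),$$
because the arguments on the left lie between those on the right and have the same sum. This proves (8) for the penalty terms at depths two and more, which are the same in $J$ and $J'$.

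Each remaining term has the form $\chi(\phi(u)-b)$ in $J$ and $\chi(\phi(u)-b')$ in $J'$, with $b\ge b'$. For a penalty at depth one, $(b,b')=(\Delta,0)$. For the loss of round $s$, $(b,b')=(\Delta-\mathbf w\cdot\mathbf x_s,\,-\mathbf w'\cdot\mathbf x_s)$. The same inequality covers these terms, and (8) follows.

Apply (8) to optimal extensions of any two labellings of depths $1,\dots,d$. It shows that the law of $\alpha+\Delta$ under $\mu_{\mathbf w}$ and the law $\mu_{\mathbf w'}$ satisfy Preston's condition.

Next suppose that $\alpha+\Delta\ge\alpha'$. Put $\phi=\phi[\mathbf w,\alpha]+\Delta$ and $\phi'=\phi[\mathbf w',\alpha']$. Then $\phi\vee\phi'$ extends $\alpha+\Delta$, and $\phi\wedge\phi'$ extends $\alpha'$. As in Topkis (1978), (8) and uniqueness of the minimisers force $\phi\vee\phi'=\phi$. Thus
$$\alpha+\Delta\ge\alpha'\quad\Longrightarrow\quad\phi[\mathbf w,\alpha]+\Delta\ge\phi[\mathbf w',\alpha'].\tag{9}$$

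The case of equal vectors and $\Delta=0$ shows that $f(\alpha)=\mathrm{clip}_1(\mathbf w'\cdot\mathbf x_t+\phi[\mathbf w',\alpha](u_t))$ is increasing. Preston's theorem and then (9) give
$$p_t(\mathbf w')=\mathbb E_{\mu_{\mathbf w'}}f(\alpha)\le\mathbb E_{\mu_{\mathbf w}}f(\alpha+\Delta)\le p_t(\mathbf w)+2\Delta.$$
Exchanging $\mathbf w$ and $\mathbf w'$ finishes the proof. □

## B. Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* The map from the scores at depth $i$ to $f_i^\star$ is given by a symmetric nonnegative matrix. Its row sums are at most $\sqrt{q_i}\sum_{k\le\epsilon}\binom ik\le\sqrt{q_i}(i+1)^\epsilon$. This bounds its operator norm. □

*Proof of Theorem 3.* Write $R=R(W,B,L)$.

**Estimates for every copy.** Since $\ln q_i=-(1+o(1))\,i\ln i$, condition (7) and the restriction on $j$ give
$$H=(2+o(1))D,\qquad j\le CD\ln D.\tag{10}$$
An active copy has $2^D\le M_{t-1}$, which proves the claim about depth.

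For $i>d$ we have $(i+1)^{2\epsilon}q_i\le Cq_{i-2\epsilon}\le Cq_Dq_{i-d}$. Hence $\beta_i^2\le C\delta^2Nq_{i-d}$, and
$$\sum_{i>d}(i-d)^2\beta_i^2\le C\delta^2N.\tag{11}$$
Also $q_i/q_D\le(D/\lambda)^{D-i}$ for $i\le D$, and $q_i\le q_D$ for $i\ge D$. Therefore
$$\ln(\sigma_i/\delta)\le C(d-i+1)\ln D\qquad(1\le i\le d).\tag{12}$$

**Choice of the copy.** Take $D=D(B,L)$, the least $j\ge0$ with $\Lambda\ge N+L$, and the least $k\ge0$ with $V\ge W$. Then $\Lambda\le4(N+L)$, and (5) gives
$$B^2q_D\le4N\delta^2.\tag{13}$$
Since $B\ge1$, the triple $e=(D,j,k)$ is a valid index. By Lemma 4 and (13), $\|f_i^\star\|_2\le\beta_i$ for all $i$.

Minimality of $k$ gives $V\le1+2W$ and
$$2^k\le1+2W\sqrt\Lambda\le1+2W^2+2N+4W\sqrt L\le CR.$$
Thus $U\sqrt\Lambda=2^k+N\le CR$ and $U^2\le2V^2+2N\le CR$. It follows that
$$aU^2\le CR,\qquad L^\star/a\le U\sqrt\Lambda\le CR,\qquad\tau_e\le CR.\tag{14}$$

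**The comparison labelling.** Define $\phi^\star$ by $\partial\phi^\star(u)=f^\star_{|u|}(u)$ for $1\le|u|\le H$. Set
$$\mathbf v=(1+\delta^2)\mathbf w^\star,\qquad\psi=\mathrm{clip}_K\big((1+\delta^2)\phi^\star\big).$$
For $t>H$, (7) and (13) give
$$|h_t^\star-\mathbf w^\star\!\cdot\mathbf x_t-\phi^\star(u_t)|\le\sum_{i>H}\beta_i\le\frac\delta4\sqrt{q_D/N}\le\frac{\delta^2}2.$$
Consequently
$$y_t\big(\mathbf v\cdot\mathbf x_t+(1+\delta^2)\phi^\star(u_t)\big)\ge(1+\delta^2)(1-\ell_t^\star)-\delta^2=1-(1+\delta^2)\ell_t^\star.$$
If clipping lowers this margin, the new margin is still at least $K-\|\mathbf v\|\ge1$. So clipping never increases the loss. The total squared loss of $(\mathbf v,\psi)$ on rounds $t>H$ is therefore at most
$$(1+\delta^2)^2L^\star\le L^\star+3\delta^2\Lambda=L^\star+3N.$$

Clipping is 1-Lipschitz and $|\psi|\le K$. Hence $\|\partial\psi\|_i^2\le4\min\{\beta_i^2,2^iK^2\}$ for all $i\le H$. With (11), this gives $S_1\le CU^2$. For $i\le d$ it gives $\|\partial\psi\|_i^2\le4\cdot2^i\sigma_i^2$, so
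$$S_2\le CN+8\sum_{i\le d}2^i\ln(\sigma_i/\delta).$$
By (12), $S_2\le CN\ln D$. We also have $\sigma_i\le K\le3+4W$ and $\delta^{-2}\le4(1+L/N)$, so $S_2\le CN\ln(2+W+L/N)$. The two estimates together give $S_2\le CR$.

By Theorem 1 and (14), the squared loss of copy $e$ on its active rounds is at most
$$(1+5/a)(L^\star+CR)\le L^\star+C'R.$$

**Aggregation.** The initial weights sum to at most one. By concavity of $p\mapsto e^{-(y_t-p)^2/8}$, step 3 does not increase their sum. So $\nu_e\le1$ at all times, which means that
$$\sum_{t:\ e\text{ active}}(\ell_t^2-\ell_{e,t}^2)\le8(D+j+k+1)\ln2\le CR.$$
The learner loses at most $\tau_e+4\le CR$ while $e$ is inactive, including when $e$ is never activated. Adding the three contributions proves the theorem. □

## C. Proof of Proposition 5

*Proof.* It suffices to compute each active copy's prediction, in $[-1,1]$, to within $t^{-2}$. The state of a copy depends only on its starting round and the data, so errors do not propagate. They add at most $4\sum_tt^{-2}<7$ to its squared loss, and the aggregation argument applies to the computed predictions.

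Below, "polynomial" means polynomial in $t$. An active copy has $\tau_e\le4t$. By (10), the number of active copies and their values of $2^H$, $K$ and $\sigma_i$ are polynomially bounded.

Fix a copy, and let $\Gamma(\mathbf w,\alpha)$ be $G_{t-1}(\mathbf w,\alpha)$ minus the penalty at depths $1,\dots,d$. The subtrees below depth $d$ are disjoint, so
$$\Gamma(\mathbf w,\alpha)=\sum_{|u|=d}\Gamma_u(\mathbf w,\alpha(u)).$$
In the coordinates $\sqrt{c_{|v|}}\,\partial\phi(v)$, each $\Gamma_u$ is the minimum of a smooth strongly convex function with condition number at most $1+t$. For polynomially bounded arguments, gradient descent finds its value and minimiser to any inverse-polynomial accuracy in polynomial time.

We have $\Gamma(0,0)\le t$. Holding the deep increments fixed shows that
$$\big|\sqrt{\Gamma(\mathbf w,\alpha)}-\sqrt{\Gamma(\mathbf w',\alpha')}\big|\le\sqrt t\,\big(\|\mathbf w-\mathbf w'\|+\|\alpha-\alpha'\|_\infty\big).\tag{15}$$
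By Jensen's inequality, $0\le F_{t-1}(\mathbf w)\le\mathbb E_{\rm prior}\Gamma(\mathbf w,\alpha)$. This is polynomially bounded on any ball of polynomial radius. Such a ball contains $\mathbf w_t$, because $\|\mathbf w_t\|^2\le F_{t-1}(0)$.

On this ball we evaluate $p_t(\mathbf w)$ and
$$\nabla F_{t-1}(\mathbf w)=-2\sum_{s=t_0}^{t-1}y_s\mathbf x_s\,\mathbb E_{\mu_{t-1,\mathbf w}}\big(1-y_s(\mathbf w\cdot\mathbf x_s+\phi_{t-1}[\mathbf w,\alpha](u_s))\big)_+.$$
Each integrand depends on $\alpha$ through a single node of depth $d$. By (9) it is 1-Lipschitz in $\|\alpha\|_\infty$.

The density of the posterior relative to the prior is at most $e^{F_{t-1}(\mathbf w)/8}$. By Gaussian tail bounds, restricting all increments to a sufficiently large polynomial range changes the expectations by an exponentially small amount. Within that range, round each increment to a sufficiently fine inverse-polynomial grid. By (15), this changes $e^{-\Gamma/8}$ by a factor inverse-polynomially close to one. It changes the integrands by an inverse-polynomial amount.

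The rounded distribution is a graphical model on a tree with polynomially many states per node. The sum-product algorithm computes its marginals exactly. We thus obtain $p_t(\mathbf w)$ and $\nabla F_{t-1}(\mathbf w)$ to any inverse-polynomial accuracy.

Finally, $\|\mathbf w\|^2+F_{t-1}(\mathbf w)/a$ is 2-strongly convex. It is polynomially bounded on the ball of twice the radius, so it has a polynomial Lipschitz constant on the original ball. The projected subgradient method with these approximate gradients finds $\mathbf w_t$ to within $t^{-2}/4$ in polynomially many steps. By Lemma 2, evaluating $p_t$ at that point to within $t^{-2}/2$ gives the required accuracy. □

## D. Proof of Lemma 7

*Proof.* For a string $s$ of length $d+m$ with $0\le m\le\epsilon$, let $\bar s$ be its most recent $d$ symbols. Set
$$g_Q(s)=(-1)^{\epsilon-m}\binom\epsilon m\frac{Q(\bar s)}{\rho^\epsilon\,\omega(d+m,0)}.$$
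The upper bound on the norm follows from $q_d/q_{d+m}\le Cd^\epsilon$. The lower bound follows from the level $m=0$, since $\rho^\epsilon\omega(d,0)\le1$.

Suppose that the context is $v$ and that $t>d+m$. Level $d+m$ then contributes
$$(-1)^{\epsilon-m}\binom\epsilon m\rho^{-\epsilon}\sum_{j=0}^\epsilon P_j(m)\sum_{u:\,d_H(u,v)=j}Q(u),\qquad P_j(m)=\sum_{k=0}^{\epsilon-j}\binom mk\rho^{j+k}.$$
Here $k$ counts mismatches among the $m$ oldest symbols. The claims for $t\le d+\epsilon$ follow from this formula.

For $t>d+\epsilon$, summing over $m$ takes the $\epsilon$-th finite difference of $P_j$, a polynomial of degree $\epsilon-j$. The difference is $0$ for $j\ge1$ and $\rho^\epsilon$ for $j=0$. The total is $Q(v)$. □

## E. Proof of Lemma 8

*Proof.* For $p\in[-1,1]$,
$$\tfrac12\sum_{y=\pm1}e^{(1-(y-p)^2)/2}=e^{-p^2/2}\cosh p\le1.$$
Fix any history, and let $M(\mathbf y)$ be the learner's squared loss on $S$ further rounds with zero inputs and labels $\mathbf y$. Induction on $S$ gives
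$$\sum_{\mathbf y\in\{-1,+1\}^S}2^{-S}e^{(S-M(\mathbf y))/2}\le1.\tag{16}$$
We use the de Bruijn graph, whose $N$ vertices are the contexts and whose $2N$ edges correspond to appending a label. It is strongly connected, all its in-degrees and out-degrees equal two, and it has $2^{N/2-d}$ Hamiltonian cycles (de Bruijn, 1946).

**(a)** Let $g_0$ give both strings of length one the same score, chosen so that it contributes exactly $1$ to (2) for $t\ge2$. Its norm is a constant. The hypothesis of the lemma, applied to the constant table $2$, shows that $B\ge4\sqrt N$. So $\|g_0\|\le B/2$ for large $d$.

For a Hamiltonian cycle, let $Q(u)\in\{-1,+1\}$ be the label on its edge leaving $u$. Take $\mathbf w^\star=0$ and $g^\star=g_0+g_{Q-1}$, so that $\|g^\star\|\le B$. Generate $S=d+\epsilon+N$ labels by $y_t=\mathrm{sign}(h_t^\star)$, with $\mathrm{sign}(0)=1$. The hypothesis loses at most one on round $1$ and on each of the rounds $d+1,\dots,d+\epsilon$. It loses nothing on the other rounds. Thus $L^\star\le\epsilon+1$.

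The last $N$ rounds traverse the cycle, so distinct cycles give distinct sequences. By (16), one of these sequences has
$$M\ge S-2S\ln2+(N-2d)\ln2=(1-\ln2)N-O(d).$$
Since $1-\ln2>1/4$, the claim follows for large $d$.

**(b)** Let $J=\lfloor\log_2\min\{W-1,A/\sqrt{1+r}\}\rfloor\ge1$. Use one input coordinate, with $w^\star=W$. Set $Q=0$ within distance $\epsilon$ of the all-plus context. For large $d$, at least $N/2$ contexts remain. At each of them, $Q$ will be one of the $2^J$ odd integers in $(-2^J,2^J)$. Take $g^\star=g_Q$.

A *steering round* has $x_t=y_t$, with a label of our choice. Begin with $d+\epsilon$ steering rounds labelled $+1$. The tree contributes zero on these. On later steering rounds the margin is at least $W-2^J\ge1$. So steering costs the hypothesis nothing.

For each remaining context $u$, repeat the following $J$ times. Steer until the context is $u$. Choose an even integer $z$ that splits the surviving candidates for $Q(u)$ in half, and present $x_t=-z/W$ with an adverse label. Since $h_t^\star=Q(u)-z$, half of the candidates have margin at least one. Keep that half.

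At the end $Q$ is determined, $L^\star=0$, and the learner has lost at least $JN/2$.

**(c)** Put $b=\lfloor r/8\rfloor$ and $m=\lfloor\min\{b^{3/4},A\sqrt b/4\}\rfloor$. For large $r_0$ we have $1\le m\le b/2$ and $1+r\le16b$.

We first count possible edge frequencies. Classify the $(m+1)^{2N}$ maps from edges to $\{0,\dots,m\}$ by their net outflow at each vertex and by their total. Since $2Nm+1\le L\le2^N$, some class has size at least
$$\frac{(m+1)^{2N}}{(4m+1)^N(2Nm+1)}\ge(m/8)^N.$$
Subtract one fixed member of this class from every member, and add $b$ on every edge. This gives at least $(m/8)^N$ integer circulations $\kappa$, each with entries in $[b-m,b+m]$ and total $S=2bN$.

Fix such a $\kappa$, and let $\kappa_u^\pm$ be its values on the two edges leaving $u$. Define
$$n_u=\kappa_u^++\kappa_u^-\le3b,\qquad Q(u)=(\kappa_u^+-\kappa_u^-)/n_u.$$
Then $|Q(u)|\le m/b\le\min\{1/2,\,A/\sqrt{1+r}\}$ and $n_uQ(u)^4\le3$.

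Let $Y_\kappa$ be the set of label sequences that start from the all-plus context and use each edge as often as $\kappa$ prescribes. Fix a spanning tree directed towards that context. At every vertex, order its $n_u$ outgoing labels, with the tree edge last at each vertex other than the root. Following these orders traverses all edges (van Aardenne-Ehrenfest & de Bruijn, 1951), and distinct orders give distinct sequences. Since $\kappa_u^\pm\ge n_u/4$,
$$|Y_\kappa|\ge\prod_u\frac14\binom{n_u}{\kappa_u^+}.$$

For $0<k<s$ we have $\binom sk\ge(2s)^{-1/2}e^{s\,\mathrm{Ent}(k/s)}$, where $\mathrm{Ent}$ is binary entropy in nats (MacWilliams & Sloane, 1977, Ch. 10). The power series of the entropy gives $\ln2-\mathrm{Ent}(\frac{1+z}2)\le z^2/2+z^4/3$. Therefore
$$|Y_\kappa|\,2^{-S}\exp\Big(\tfrac12\sum_un_uQ(u)^2\Big)\ge\big(4e\sqrt{6b}\big)^{-N}.\tag{17}$$

Now present $d+\epsilon$ labels $+1$ followed by a sequence in $Y_\kappa$, all with zero inputs. Take $\mathbf w^\star=0$ and $g^\star=g_Q$. By Lemma 7, the hypothesis has squared loss at most $Cd^{2\epsilon+1}\le N$ on the prefix. On the rest its squared loss is exactly $S-\sum_un_uQ(u)^2$. Thus $L^\star\le N+2bN\le L$.

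Let $\Xi$ be the largest regret on the last $S$ rounds, over all $\kappa$ and all sequences in $Y_\kappa$. The sets $Y_\kappa$ are disjoint, so (16) and (17) give
$$1\ge e^{-\Xi/2}\Big(\frac{m}{32e\sqrt{6b}}\Big)^N.$$
Since $m/\sqrt b\ge\frac12\min\{b^{1/4},A/4\}$, it follows that $\Xi\ge(N/2)\ln\min\{r,A\}-CN$. The prefix reduces the regret by at most $N$. Taking $r_0$ large enough proves the claim. □
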